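# Estimating the L¹ Error of a Kernel Estimator for Every Target Density: Rates and the Mixing Threshold for Markov Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the target density of a stationary Markov sampler on $R^d$ is known up to a constant. Yu (1994) proposed monitoring the sampler through an estimate of the L¹ error of a kernel estimator. With a new estimator of the constant, we prove that the ratio of estimated to true error tends to 1 almost surely for every target density, on the whole space and uniformly over all bandwidths. We assume that the kernel is nonnegative, radially nonincreasing and of finite variance, and that the β-mixing coefficients are $O(k^{-a})$ with $a>2/(d+2)$. A second statistic, defined on a fine grid of bandwidths, replaces integration by $n$ extra evaluations of the unnormalized density. With a window parameter matched to the mixing rate, we obtain a rate for the relative error. Under geometric mixing it is $n^{-(d+2)/(2d+8)}$ up to logarithms. Among estimators that see only the run and the unnormalized density on a prescribed finite number of unit cubes, our rates are optimal up to logarithms, and the condition on $a$ cannot be relaxed.

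KEY WORDS: β-mixing; Bridge sampling; Diagnostic; Normalization constant; Relative stability.

## 1 INTRODUCTION

A Markov sampler usually comes with a function $g$ proportional to its target density, $\pi=\theta g$. Yu (1994) suggested estimating θ from the run and using the L¹ distance between $\hat\theta g$ and a kernel estimator as a convergence diagnostic. Her main result, Theorem 4 there, asserts that this distance divided by the true L¹ error tends to 1. It is stated for a geometrically ergodic sampler, a twice continuously differentiable target, a compact region and a bandwidth $Bn^{-1/(d+4)}$. It also requires a moment condition which, as noted in Section 2, no everywhere positive density satisfies. The argument compares an $n^{-1/2}$ error in $\hat\theta$ with an L¹ error of order $n^{-2/(d+4)}$, so the relative accuracy it can give is $n^{-d/(2d+8)}$.

Later work has treated several parts of the problem. Brooks, Dellaportas, and Roberts (1997) gave another total variation diagnostic. Delyon and Portier (2016) estimated integrals faster than $n^{-1/2}$ by kernel smoothing, and Azaïs, Delyon, and Portier (2018) extended this to Markov chains. The latter assume smoothness, a density bounded below on a compact region, and return times with more than three moments. Bridge sampling (Bennett 1976, Meng and Wong 1996) estimates θ without moment conditions. Micaletto (2026) gives finite sample bounds for it with a fixed proposal, including reversible chains with a spectral gap. Feng, Liu, and Yang (2025) approximate the total variation distance between two given spin systems to small relative error. Our problem differs from these in that the distance is random, tends to zero at an unknown speed, and must be estimated from the run that produced it.

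In this paper we remove the smoothness, moment and compactness conditions, and we allow any data-dependent bandwidth when the error is taken over the whole space. For the standard kernels of Assumption K below, geometric ergodicity is weakened to polynomial mixing of order $a>2/(d+2)$. With a window matched to the mixing rate we also improve the relative accuracy. For a geometrically mixing sampler on the line, $n^{-1/10}$ becomes $n^{-3/10}$ up to logarithms. Lower bounds show that neither the exponents nor the mixing threshold can be improved by an estimator that inspects $g$ on a prescribed finite number of unit cubes.

Section 2 defines the estimators and states the main theorem. Section 3 applies it to monitoring a sampler. Section 4 constructs the examples behind the lower bounds, and Section 5 has concluding remarks. The proofs are in the appendix.

## 2 ESTIMATING THE L¹ ERROR FOR AN ARBITRARY TARGET DENSITY

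Let $\pi=\theta g$ be any probability density on $R^d$, and let $(X_i)$ be a stationary Markov chain with marginal density π. Reversibility is not assumed. The almost sure statements below also hold from π-almost every starting point. Write $\pi u=\int u\pi$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and put
$$\beta(k)=\mathrm{TV}\big(\mathcal L(X_0,X_k),\pi\otimes\pi\big),\qquad \delta_n=n^{-2/(d+4)}.$$
The sequence $\beta(k)$ is nonincreasing, and $\beta(0)=1$.

**Assumption PE(a)** If $a<\infty$, then $\beta(k)=O(k^{-a})$. If $a=\infty$, then $\beta(k)=O(\rho^k)$ for some $\rho<1$.

**Assumption K** The function $K:[0,\infty)\to[0,\infty)$ is bounded and nonincreasing, with $\int K(|x|)dx=1$ and $\int|x|^2K(|x|)dx<\infty$.

Yu's Assumption GE implies PE(∞). The Gaussian, Epanechnikov and uniform kernels satisfy K. Let $h_b(x)=b^{-d}K(|x|/b)$ and
$$\hat\pi_b(x)=\frac1n\sum_{j=1}^nh_b(x-X_j),\qquad I_n(A,b)=\int_A|\hat\pi_b-\pi|.$$
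We omit $A$ when it is $R^d$, and we set $I_n^*=\inf_{b>0}I_n(b)$.

The construction starts from the identity
$$\tfrac12I_n(b)=\int(\hat\pi_b-\theta g)_+=\int\Big(1-\frac{\hat\pi_b}{\theta g}\Big)_+\pi .$$
If θ is replaced by a trial value $t$, the first integral decreases in $t$ and the second increases. The two curves cross at $t=\theta$, at height $I_n(b)/2$. We estimate both curves.

Let $\mathcal B_n=\{e^{j/n}:j\in Z\}\cap[n^{-2},n]$, and let $q$ be the average of $\hat\pi_b$ over the integer powers of two $b\in[n^{-2},2n]$. Given the run, draw $Y_1,\dots,Y_n$ independently from $q$. For a window length $\ell_n$, let
$$\hat\pi_b^{(i)}(x)=\frac1n\sum_{j\le n,\ |j-i|\ge\ell_n}h_b(x-X_j),$$
and for $t>0$ define
$$F_b(t)=\frac1n\sum_{i=1}^n\frac{(\hat\pi_b(Y_i)-tg(Y_i))_+}{q(Y_i)},\qquad 
G_b(t)=\frac1n\sum_{i=1}^n\Big(1-\frac{\hat\pi_b^{(i)}(X_i)}{tg(X_i)}\Big)_+ .$$
Our integration-free estimator of the L¹ error is
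$$\tilde I_n(b)=2\inf_{t>0}\max\{F_b(t),G_b(t)\},\qquad b\in\mathcal B_n .$$
Let $\hat b$ minimize $\tilde I_n$ over $\mathcal B_n$. Let $\hat\theta$ be any measurably chosen root of $F_{\hat b}(t)=G_{\hat b}(t)$, with $\hat\theta=1$ if there is none. This is an equation of the bridge sampling type, with a proposal fitted to the same run. Yu's statistic, formed with this $\hat\theta$, is
$$\hat I_n(A,b)=\int_A|\hat\pi_b-\hat\theta g|,\qquad b>0.$$

For convenience, $\ell_n\le n$ is a power of two and is constant on each range $2^{m-1}<n\le2^m$. We consider two choices.

- The *default window* is $\ell_n\asymp n\delta_n/\log^6n$. It requires no knowledge of $a$.
- The *tuned window* is $\ell_n\asymp n^{1/(1+a)}$ for $a<\infty$, and $\ell_n\asymp\log^2n$ for $a=\infty$.

The bounds are expressed through
$$v_\ell(x)=\sum_{k=0}^{\ell}\min\{x,\beta(k)\},\qquad 
R_n(x)=(\log n)^5\Big\{\sqrt{v_{\ell_n}(x)/n}+\ell_n/n+\beta(\ell_n)\Big\},$$
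and the exponent
$$\kappa=\frac{d+2-2/a}{d+4}\,\min\Big\{\frac12,\frac a{1+a}\Big\},$$
which equals $(d+2)/(2d+8)$ when $a=\infty$.

The main difficulty is that each observation enters $G_b$ both as a test point and as a kernel centre, and $1/g$ may be unbounded. The following lemma deals with this.

**Lemma 1** Let $\ell\le N$ be powers of two with $N\ge4$, and let $L=\log N$. Let τ range over a set of at most $N^5$ elements. For $1\le i,j\le N$, let $f_i^\tau:R^d\to[0,1]$ and $w_{ij}^\tau:R^d\times R^d\to[0,\infty)$ be nonrandom measurable functions such that
$$w_{ij}^\tau=0\ \text{ if }|i-j|<\ell,\qquad \int w_{ij}^\tau(x,y)\pi(x)dx\le4/N\ \text{ for all }y.$$
Put
$$u_i^\tau(x)=\Big(f_i^\tau(x)-\sum_jw_{ij}^\tau(x,X_j)\Big)_+,\qquad U_\tau=\frac1N\sum_iu_i^\tau(X_i),\qquad T_\tau=\frac1N\sum_i\pi u_i^\tau .$$
There is an absolute constant $C$ such that, with probability at least $1-C/L^2$,
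$$|U_\tau-T_\tau|\le CL^5\Big\{\sqrt{v_\ell(T_\tau)/N}+\ell/N+\beta(\ell)\Big\}\quad\text{for all }\tau .$$

**Theorem 2 (Size of the L¹ Error)** Assume K and PE(a) with $a>2/(d+2)$. For every Borel set $A$ with $\int_A\pi>0$ and every $B>0$, almost surely
$$\liminf_{n\to\infty}\ \delta_n^{-1}\inf_{0<b\le Bn^{-1/(d+4)}}I_n(A,b)>0,\qquad \liminf_{n\to\infty}\ \delta_n^{-1}I_n^*>0 .$$

**Theorem 3 (Accuracy of the Crossing Point)** Assume K and PE(a) with $a>2/(d+2)$, and use either window. There is a constant $C$ such that, almost surely for all large $n$,
$$|\hat\theta/\theta-1|\le CR_n(I_n^*),\qquad |\tilde I_n(b)-I_n(b)|\le CR_n(I_n(b))\quad\text{for all }b\in\mathcal B_n .$$

These two theorems give the main result.

**Theorem 4 (Relative Stability of the Estimated L¹ Error)** Let π be any density. Assume K and PE(a) with $2/(d+2)<a\le\infty$.

(a) With either window,
$$\sup_{b>0}\Big|\frac{\hat I_n(b)}{I_n(b)}-1\Big|+\max_{b\in\mathcal B_n}\Big|\frac{\tilde I_n(b)}{I_n(b)}-1\Big|\to0\quad\text{a.s.}$$

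(b) With the tuned window, the expression in (a) is $O(n^{-\kappa}\log^6n)$ a.s.

(c) With either window, for every Borel set $A$ with $\int_A\pi>0$ and every $B>0$,
$$\sup_{0<b\le Bn^{-1/(d+4)}}\Big|\frac{\hat I_n(A,b)}{I_n(A,b)}-1\Big|\to0\quad\text{a.s.}$$

**Remarks:** (i) If $\int_A\pi=0$, then $\hat I_n(A,b)=I_n(A,b)$. Thus (c) includes the regions and bandwidths of Yu's theorem.

(ii) Under PE(∞) and with the tuned window, Theorem 3 gives $\hat\theta/\theta-1=O(\sqrt{I_n^*/n}\,\log^6n)$. This is faster than $n^{-1/2}$ whenever the best kernel estimator converges at a polynomial rate. Once Theorem 2 is known, any estimator of θ with almost sure error $o(\delta_n)$ makes $\hat I_n$ relatively stable. The full strength of Lemma 1 is used for the rate and for $\tilde I_n$.

(iii) The original estimator $\hat\theta_\sigma=[n(n-1)]^{-1}\sum_{i\ne j}h_\sigma(X_i-X_j)/g(X_j)$ cannot serve for all targets. Let $X,Y$ be independent with density π. If $\pi>0$ a.e., symmetrizing in $x$ and $y$ gives
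$$E\Big|\frac{h_\sigma(X-Y)}{g(X)}\Big|^2=\theta^2\iint h_\sigma^2(x-y)\frac{\pi(y)}{\pi(x)}\,dx\,dy\ge\theta^2\iint h_\sigma^2(x-y)\,dx\,dy=\infty,$$
so the moment condition of Yu's Theorem 3 fails. Otherwise there are arbitrarily small balls meeting both $\{\pi>0\}$ and $\{\pi=0\}$ in positive measure. For independent draws and under K, $\hat\theta_\sigma$ then converges to $\theta\int_{\{\pi>0\}}h_\sigma*\pi<\theta$.

## 3 USING THE ESTIMATED L¹ ERROR TO MONITOR A SAMPLER

The sequential plot of Yu (1994, Section 3) uses, at each time, the bandwidth with the smallest estimated error. A theorem for a fixed bandwidth sequence does not cover this choice. Theorem 4 does, and it shows that the plotted value estimates the smallest error that any bandwidth achieves on the observed run.

**Corollary 5** Under the assumptions of Theorem 4 and with either window, each of
$$I_n(\hat b)/I_n^*,\qquad \tilde I_n(\hat b)/I_n^*,\qquad \hat I_n(\hat b)/I_n^*$$
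tends to 1 a.s. With the tuned window, each equals $1+O(n^{-\kappa}\log^6n)$ a.s.

For comparison, Devroye and Lugosi (1996), who work with independent data and without $g$, select a bandwidth whose expected error is asymptotically within a factor 3 of the best.

At a given time $n$, the whole curve $\tilde I_n(\cdot)$, together with $\hat b$ and $\hat\theta$, uses only the $2n$ values $g(X_i)$ and $g(Y_i)$. A draw from $q$ is a randomly chosen $X_j$ plus kernel noise at a randomly chosen dyadic scale. No multidimensional quadrature is needed.

These guarantees are asymptotic for a fixed target and sampler. At a finite time, $\tilde I_n$ is unaffected by a mode that contains none of the points $X_i,Y_i$. If a region $A$ is suspected of holding such a mode, $\hat I_n(A,\hat b)$ should be plotted as well.

## 4 EXAMPLES: TARGET DENSITIES WITH REMOTE MODES

A lower bound must limit access to $g$, since an exact integral of $g$ over $R^d$ gives θ. Call $(S_n)$ a *probing estimator* if $S_n$ is computed, possibly with randomization, from $X_1,\dots,X_n$ and the restrictions of $g$ to at most $Q_n$ adaptively chosen unit cubes of the integer lattice. The nonrandom numbers $Q_n<\infty$ may grow arbitrarily fast. The transition kernel is not supplied. Both $\tilde I_n$ and, for bounded $A$, the exact integral $\hat I_n(A,b)$ are probing estimators.

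**Theorem 6 (Optimality)** Assume K, let $2/(d+2)\le a\le\infty$, and let $b_n=n^{-1/(d+4)}$. Put $\epsilon_n=n^{-\kappa}$ if $a\le1$, and $\epsilon_n=n^{-\kappa}/\log n$ if $a>1$. There is $c>0$ such that, for every probing estimator, there are a function $g$ with bounded derivatives of all orders and a reversible stationary sampler satisfying PE(a) for which
$$\limsup_{n\to\infty}P\Big(\Big|\frac{S_n}{I_n(b_n)}-1\Big|\ge c\,\epsilon_n\Big)\ge\frac14 .$$

By Theorem 4(b), $\tilde I_n$ at the grid point nearest to $b_n$ attains this rate up to logarithms when $a>2/(d+2)$. At $a=2/(d+2)$ we have $\kappa=0$. Hence no probing estimator is relatively stable for all targets and samplers in that class, even in probability.

**The targets.** Fix a smooth density φ supported inside $(0,1)^d$ and having a zero $x_0$ at which the Laplacian $\nabla^2\phi(x_0)$ is positive. Let
$$g=\phi+\sum_{j\ge1}m_j\sum_{r=1}^{M_j}\phi(\cdot-z_{jr}),\qquad z_{jr}\in Z^d. \tag{1}$$
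Call φ level 0, and call the $j$th term of the outer sum level $j$. Different levels have disjoint supports. The masses $p_j=m_jM_j$ satisfy $\sum_{j\ge1}p_j\le1$. Therefore $1/2\le\theta\le1$, and all derivatives of $g$ are bounded.

**The samplers.** Fix $1\le s_1\le s_2\le\cdots$. At each step draw an independent depth $D\in\{0,1,\dots,\infty\}$ with $P(D\ge j)=1/s_j$ for $j\ge1$. If the current level is at most $D$, draw the next state from π conditioned on the levels up to $D$. Otherwise draw it from π conditioned on the current level.

This kernel is a mixture of conditional expectation operators, so it is reversible. Given the levels, the states are independent. Let $D^*$ be the largest of the first $k$ depths. If the initial level is at most $D^*$, then, given the depths and $X_0$, the state $X_k$ has law π conditioned on the levels up to $D^*$. Consequently
$$\beta(k)\le2\sum_{j\ge1}p_j(1-1/s_j)^k,\qquad k\ge1. \tag{2}$$

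In the proof, the modes of each level are scattered too widely for probing to find them. Their total mass must then be inferred from the run, and any error in that mass carries over to the estimated L¹ error.

## 5 CONCLUDING REMARKS

For kernels satisfying K, the L¹ error of a kernel estimator can be estimated to vanishing relative error without any regularity of the target, provided that the sampler mixes at a polynomial order above $2/(d+2)$. The exponent κ is a worst-case exponent. Faster rates may hold in restricted classes, such as the smooth classes of Azaïs et al. (2018). We have not optimized the logarithms, treated signed kernels, or studied finite sample performance. Consistency needs no knowledge of $a$, but our proof of the optimal rate uses $a$ to set the window.

## APPENDIX: PROOFS

The letters $c,C$ denote positive constants that may change from line to line. We extend the chain to all integer times and first record three facts.

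First, let $J(i,s)=\{j:|j-i|<s\}$, $\mathcal F_{i,s}=\sigma(X_j:j\notin J(i,s))$ and $\gamma_{i,s}=\mathrm{TV}(\mathcal L(X_i|\mathcal F_{i,s}),\pi)$. By the Markov property, the joint law of $(X_j)_{j\le i-s}$, $X_i$ and $(X_j)_{j\ge i+s}$ is within $2\beta(s)$ of the product of its three marginals. The joint law of the first and third is within $\beta(2s)$ of their product. Hence
$$E\gamma_{i,s}\le3\beta(s). \tag{3}$$

Second, $h_b\le(b'/b)^dh_{b'}$ for $b\le b'$, and so $\|h_b-h_{b'}\|_1\le2((b'/b)^d-1)$. For every $b\in[n^{-2},n]$ it follows that
$$\hat\pi_b\le C(\log n)\,q,\qquad \|\hat\pi_b-\hat\pi_{b'}\|_1\le C/n\ \text{ for a neighbouring }b'\in\mathcal B_n. \tag{4}$$

Third, $R_n(x)$ is nondecreasing, $R_n(x)/x$ is nonincreasing, and $R_n(x+4\ell_n/n)\le CR_n(x)$. Moreover, for $a>2/(d+2)$,
$$R_n(2)=o(\delta_n)\ \text{ for both windows},\qquad R_n(\delta_n)=O(\delta_nn^{-\kappa}\log^6n)\ \text{ for the tuned window}. \tag{5}$$
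To check (5) for the tuned window, use the following bounds.

- For $a\le1$, $v_{\ell_n}(x)\le C\ell_n^{1-a}\log n$.
- For $1<a<\infty$, $v_{\ell_n}(x)\le Cx^{1-1/a}$.
- For $a=\infty$, $v_{\ell_n}(x)\le(\ell_n+1)x$.

For finite $a$ we also have $\ell_n/n+\beta(\ell_n)=O(n^{-a/(1+a)})$. With $y=n\delta_n^{1+1/a}=n^{(d+2-2/a)/(d+4)}$,
$$n^{-a/(1+a)}=\delta_ny^{-a/(1+a)},\qquad (\delta_n^{1-1/a}/n)^{1/2}=\delta_ny^{-1/2},$$
which gives both claims. For the default window we may decrease $a$ so that $2/(d+2)<a<1$. Then $\ell_n/n\asymp\delta_n/\log^6n$, while $\ell_n^{-a}$ and $(\ell_n^{1-a}/n)^{1/2}$ are $O(\delta_nn^{-c})$.

**Proof of Lemma 1:** We select the worst index by exponential weights and use the stability of these weights under deletion of observations. This device comes from Bassily et al. (2016) and Feldman and Vondrák (2018), who treat independent data and uniformly bounded influences. Deleting a time window is familiar from Burman, Chow, and Nolan (1994) and from the missing mass estimator of Pananjady, Muthukumar, and Thangaraj (2024). Here the influences have no useful uniform bound, and windows of all dyadic lengths are needed.

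Throughout, $s\in\{1,2,4,\dots,\ell\}$, constants are absolute, and τ is suppressed where possible.

*Step 1: weights that remove dependence.* Let $\mu_s=\mathcal L(X_0,X_s)$, and let $\varrho_s\in[0,1]$ be the density of $\mu_s\wedge(\pi\otimes\pi)$ with respect to $\mu_s$. Then $E(1-\varrho_s(X_0,X_s))=\beta(s)$. If a function $m\ge0$ is determined by $(X_j)_{j\le k-s}$, then
$$E\big[\varrho_s(X_{k-s},X_k)\,m(X_k)\,\big|\,X_j,\ j\le k-s\big]\le\pi m. \tag{6}$$
The same holds in reversed time. Put
$$\omega_{k,s}=\varrho_s(X_{k-s},X_k)\varrho_s(X_k,X_{k+s}),\qquad \Gamma_s=\frac1N\sum_{k=1}^N(\gamma_{k,s}+1-\omega_{k,s}).$$
By (3), $E\Gamma_s\le5\beta(s)$.

*Step 2: the influence of a window.* Define $u_k^{i,s}$ as $u_k$ with the terms $j\in J(i,s)$ omitted, and let $\Delta_k^{i,s}=u_k^{i,s}(X_k)-u_k(X_k)$. This is nonnegative and nondecreasing in $s$. It is at most $m_k(X_k)$, where
$$m_k(x)=\min\Big\{1,\sum_{j\in J(i,s)}w_{kj}(x,X_j)\Big\},\qquad \pi m_k\le8s/N .$$

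Consider the indices $k\ge i+2s$ in one residue class modulo $s$. There are at most $N/s$ of them. By (6) and $e^x\le1+(e-1)x$ on $[0,1]$, the sum Σ of $\varrho_s(X_{k-s},X_k)m_k(X_k)$ over this class satisfies $Ee^{\Sigma}\le e^{8(e-1)}$. So $P(\Sigma>12L)\le CN^{-12}$.

The indices $k\le i-2s$ are handled in reversed time, and at most $4s$ indices remain. A union bound gives an event $\mathcal E$ with $P(\mathcal E^c)\le CN^{-5}$ on which
$$\sum_k\omega_{k,s}\Delta_k^{i,s}\le CsL\quad\text{for all }\tau,i,s. \tag{7}$$

We also have the deterministic bound
$$\sum_i\Delta_k^{i,s}\le4s\quad\text{for all }k. \tag{8}$$
To see this, restrict $i$ to a residue class modulo $2s$, so that the windows are disjoint. Let $S=\sum_jw_{kj}(X_k,X_j)$, and let $S_i$ be the part of this sum from $J(i,s)$. If at most one $\Delta_k^{i,s}$ is nonzero, their sum is at most 1. If those for $i$ and $i'$ are both nonzero, then $S-S_i<1$ and $S-S_{i'}<1$, whence $S<2$. Since $\Delta_k^{i,s}\le S_i$, the sum over the class is again at most 2.

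*Step 3: deleting a window from $U$ and $T$.* Let
$$U^0=\frac1N\sum_k\omega_{k,\ell}u_k(X_k),\qquad U^{i,s}=\frac1N{\sum_k}'\omega_{k,\ell}u_k^{i,s}(X_k),\qquad T^{i,s}=\frac1N\sum_k\pi u_k^{i,s}.$$
The primed sum omits those $k$ for which one of $k,k-\ell,k+\ell$ lies in $J(i,s)$. Then $U^{i,s}$ and $T^{i,s}$ are $\mathcal F_{i,s}$-measurable, $|U-U^0|\le\Gamma_\ell$, and
$$D^{i,s}:=|U^{i,s}-U^0|+|T^{i,s}-T|\le\frac{14s}N+\frac1N\sum_k\omega_{k,\ell}\Delta_k^{i,s}.$$
Put $r^{i,s}=N^{-1}\sum_k(1-\omega_{k,s})\Delta_k^{i,s}$. Using (7) at the scales $\ell$ and $s$, and then (8), we get on $\mathcal E$
$$D^{i,s}\le\frac{C\ell L}N,\qquad D^{i,s}\le\frac{CsL}N+r^{i,s},\qquad \frac1N\sum_ir^{i,s}\le\frac{4s}N\Gamma_s. \tag{9}$$

*Step 4: exponential weights.* Fix $0<\lambda\le N/(\ell L)$, $0\le\varepsilon\le1$ and a scale $s_0$. Let α range over the pairs $(\tau,\pm)$ and one extra index for which all $u_i$ vanish. Define
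$$W_\alpha=\pm(U^0_\alpha-T_\alpha)-\varepsilon(U^0_\alpha+T_\alpha),\qquad \psi_\alpha=\frac{e^{\lambda W_\alpha}}{\sum_{\alpha'}e^{\lambda W_{\alpha'}}},\qquad \xi_{\alpha,i}=\pm\big(u_i^\alpha(X_i)-\pi u_i^\alpha\big).$$
Define $W^{i,s}$ and $\psi^{i,s}$ in the same way from $U^{i,s}$ and $T^{i,s}$. We want to bound
$$M=\max_\tau\big(|U_\tau-T_\tau|-\varepsilon(U_\tau+T_\tau)\big)_+ .$$
Since
$$\lambda\sum\psi_\alpha W_\alpha=\log\sum e^{\lambda W_\alpha}+\sum\psi_\alpha\log\psi_\alpha\ge\lambda\max W_\alpha-CL,$$
we have
$$M\le\frac{CL}\lambda+4\Gamma_\ell+\frac1N\sum_{i,\alpha}\psi_\alpha\xi_{\alpha,i}-\varepsilon\sum_\alpha\psi_\alpha(U_\alpha+T_\alpha). \tag{10}$$

The function $u_i^\alpha$ is $\mathcal F_{i,\ell}$-measurable with values in $[0,1]$. Hence $|E(\xi_{\alpha,i}|\mathcal F_{i,s})|\le\gamma_{i,s}$. The decomposition
$$\psi=(\psi-\psi^{i,s_0})+\sum_{s_0\le s<\ell}(\psi^{i,s}-\psi^{i,2s})+\psi^{i,\ell}$$
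therefore gives
$$E\sum_\alpha\psi_\alpha\xi_{\alpha,i}\le E\sum_\alpha|\xi_{\alpha,i}|\,|\psi_\alpha-\psi_\alpha^{i,s_0}|+\sum_{s_0\le s<\ell}E\Big[\gamma_{i,s}\sum_\alpha|\psi_\alpha^{i,s}-\psi_\alpha^{i,2s}|\Big]+3\beta(\ell). \tag{11}$$

On $\mathcal E$, the numbers $x_\alpha=\lambda(W_\alpha^{i,s}-W_\alpha)$ satisfy $|x_\alpha|\le2\lambda D_\alpha^{i,s}\le C$. Also $\psi_\alpha^{i,s}=\psi_\alpha e^{x_\alpha}/\sum\psi_{\alpha'}e^{x_{\alpha'}}$. The second bound in (9) now yields
$$|\psi_\alpha^{i,s}-\psi_\alpha|\le C\lambda\psi_\alpha\Big(\frac{sL}N+r_\alpha^{i,s}+\sum_{\alpha'}\psi_{\alpha'}r_{\alpha'}^{i,s}\Big).$$

Insert this in (11) and average over $i$. For the terms containing $sL/N$, use $N^{-1}\sum_i|\xi_{\alpha,i}|\le U_\alpha+T_\alpha$ and $N^{-1}\sum_i\gamma_{i,s}\le\Gamma_s$. For the terms containing $r$, use $|\xi|\le1$, $\gamma\le1$ and the last bound in (9). The event $\mathcal E^c$ contributes at most $CLN^{-5}\le CL/\lambda$. For an absolute constant $C_1\ge1$ we obtain
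$$\frac1NE\sum_{i,\alpha}\psi_\alpha\xi_{\alpha,i}\le\frac{C_1\lambda s_0L}N\,E\sum_\alpha\psi_\alpha(U_\alpha+T_\alpha)+\frac{C\lambda L}N\sum_{s_0\le s\le\ell}s\beta(s)+3\beta(\ell)+\frac{CL}\lambda .$$
If $\lambda\le N/(2C_1\ell L)$, we may take $\varepsilon=C_1\lambda s_0L/N\le1/2$. The first term then cancels against the last term of (10), leaving
$$EM\le C\Big\{\frac L\lambda+\frac{\lambda L}N\sum_{s_0\le s\le\ell}s\beta(s)+\beta(\ell)\Big\}. \tag{12}$$

*Step 5: choice of parameters.* Fix $\delta\in\{1,1/2,\dots,1/N\}$ and write $v=v_\ell(\delta)$. Let $s_0$ be the smallest scale with $\beta(s_0)\le\delta$, or $\ell$ if there is none. Monotonicity of β gives $s_0\delta\le2v$. It also shows that the dyadic sum in (12) is at most $2v+\ell\beta(\ell)$. Take $1/\lambda=\sqrt{v/N}+2C_1\ell L/N$. Then
$$EM+\varepsilon\delta\le CL^2\{\sqrt{v/N}+\ell/N+\beta(\ell)\}.$$
If $T_\tau\le\delta$, then $|U_\tau-T_\tau|\le M+\varepsilon(|U_\tau-T_\tau|+2\delta)$, so $|U_\tau-T_\tau|\le2M+4\varepsilon\delta$.

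By Markov's inequality, $M\le L^3EM$ holds for all $O(L)$ values of δ outside an event of probability $C/L^2$. For each τ use the smallest $\delta\ge T_\tau$. It satisfies $v_\ell(\delta)\le2v_\ell(T_\tau)+2\ell/N$, and the lemma follows. □

**Proof of Theorem 2:** For independent data, lower bounds of this kind are in Devroye and Györfi (1985) and Devroye (1988). We follow their separation of variance and bias, including the use of characteristic functions for the bias. The dependence is handled by conditioning.

*Extreme bandwidths.* If $b\le n^{-2}$, all but $O(1/n)$ of the mass of $\hat\pi_b$ lies within distance $n^{-3/2}$ of the sample. That set has volume $O(n^{-1/2})$, and hence π-probability $o(1)$. So $I_n(A,b)\ge\int_A\pi-o(1)$ and $I_n(b)\to2$, uniformly in such $b$. If $b\ge n$, then $\hat\pi_b\le K(0)/n$, and again $I_n(b)\to2$ uniformly.

*Small bandwidths.* By (4), it remains for the first claim to treat $b\in\mathcal B_n$ with $b\le2Bn^{-1/(d+4)}$. Put $p=1_A\min(\pi,1)$ and $c_0=\int p>0$. Fix an integer $s$ with $3\beta(s)<c_0/4$, and condition on $\mathcal G=\sigma(X_{2sj}:j\in Z)$. The observations in the blocks $H_j=(2s(j-1),2sj]\cap[1,n]$ are then independent across blocks.

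For $j\le m=\lfloor n/(2s)\rfloor$, let $\nu_j$ be the minimum of the measure $p\,dx$ and the conditional law of $X_{2sj-s}$. It has density at most $p$ and mass at least $c_0-\gamma_{2sj-s,s}$. By (3) and the ergodic theorem, the average of these masses is at least $3c_0/4$ for all large $n$, almost surely. We fix a realization of $\mathcal G$ with this property. Expectations in this part are conditional on it.

Choose $r,k_0>0$ with $K\ge k_0$ on $[0,r]$, and let $\chi_b$ be the uniform density on the ball of radius $rb$. Let $V_j(x)=\sum_{i\in H_j}h_b(x-X_i)$, and let $(V_j')$ be an independent copy of $(V_j)$. The set
$$O_j=\{x:EV_j(x)>k_0b^{-d}/4\}$$
has volume at most $8sb^d/k_0$. Off $O_j$ we have $P(V_j'(x)\le k_0b^{-d}/2)\ge1/2$. For every $x$ we have $P(V_j(x)\ge k_0b^{-d})\ge cb^d(\nu_j*\chi_b)(x)$.

Let $Z(x)$ count the $j\le m$ with $V_j(x)-V_j'(x)\ge k_0b^{-d}/2$. It is a sum of independent indicators, and
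$$EZ(x)\ge cnb^d\bar\nu(x),\qquad \bar\nu=\frac1m\sum_{j\le m}1_{O_j^c}\,(\nu_j*\chi_b)\le1 .$$
Since $p*\chi_b\to p$ in L¹ as $b\to0$, for large $n$
$$\int_A\bar\nu\ge\frac{3c_0}4-\int_{A^c}p*\chi_b-Cb^d\ge\frac{c_0}2 .$$
Hölder's inequality gives $E\sqrt Z\ge(EZ)^{3/2}(EZ^2)^{-1/2}\ge EZ/\sqrt{1+EZ}$. The differences $V_j-V_j'$ are independent and symmetric, so Khintchine's inequality yields
$$2EI_n(A,b)\ge\frac1n\int_AE\Big|\sum_j(V_j-V_j')\Big|\ge\frac c{nb^d}\int_AE\sqrt Z\ge\frac c{\sqrt{1+nb^d}}\ge c\delta_n .$$

Changing one block changes $I_n(A,b)$ by at most $4s/n$. By the bounded differences inequality, $I_n(A,b)$ falls below half its mean with probability at most $\exp(-cn\delta_n^2)$. This is summable over $n$ and the $O(n\log n)$ grid points, and the first claim follows from the Borel–Cantelli lemma.

*Large bandwidths.* Let $\varphi_\pi$, $\varphi_K$ and $\varphi_n$ be the characteristic functions of π, of $h_1$ and of the empirical measure. Fix $t\ne0$ with $\varphi_\pi(t)\ne0$. Since $h_1$ is a symmetric density of finite variance, $1-\varphi_K(bt)\ge c\min(1,b^2)$. For $b\ge n^{-1/(d+4)}$,
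$$I_n(b)\ge|\varphi_K(bt)\varphi_n(t)-\varphi_\pi(t)|\ge c\delta_n-|\varphi_n(t)-\varphi_\pi(t)| .$$
Apply Lemma 1 with $w=0$ and $f_i(x)=1\{i\le n\}(1+\cos t\cdot x)/2$ for $N/2<n\le N$, and likewise with the sine. The exceptional probabilities are summable over $N=2^m$. By (5), the last term is almost surely $O(R_n(1))=o(\delta_n)$. Together with the first claim for $A=R^d$, this proves the second claim. □

**Proof of Theorem 3:** Put
$$\Phi_b(z)=\int(\hat\pi_b-z\pi)_+,\qquad \Psi_b(z)=\int(\pi-\hat\pi_b/z)_+ .$$
We first show that, almost surely for large $n$, for all $b\in\mathcal B_n$ and all multiples $z$ of $1/n$ in $[1/2,2]$,
$$|F_b(z\theta)-\Phi_b(z)|\le C_2R_n(\Phi_b(z)),\qquad |G_b(z\theta)-\Psi_b(z)|\le C_2R_n(\Psi_b(z)). \tag{13}$$

Given the run, $F_b(z\theta)$ is an average of independent variables with mean $\Phi_b(z)\le1$. By (4) they lie in $[0,C\log n]$. Bernstein's inequality bounds the deviation by
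$$C\big\{\sqrt{\Phi_b(z)/n}\,\log n+n^{-1}\log^2n\big\}$$
outside probability $n^{-5}$. There are $O(n^2\log n)$ pairs $(b,z)$, and $v_\ell(x)\ge x$ for $x\le1$. This proves the first bound.

For the second, apply Lemma 1 with $\tau=(n,b,z)$, $N/2<n\le N$, $\ell=\ell_n$ and $f_i^\tau=1\{i\le n\}$. Take
$$w_{ij}^\tau(x,y)=\frac{h_b(x-y)}{nz\pi(x)}$$
when $i,j\le n$, $|i-j|\ge\ell$ and $\pi(x)>0$, and take it to be zero otherwise. Then $U_\tau=(n/N)G_b(z\theta)$ and $|T_\tau-(n/N)\Psi_b(z)|\le4\ell/n$. The Borel–Cantelli lemma along $N=2^m$ completes the proof of (13).

Since $F_b$ is nonincreasing and $G_b$ is nondecreasing,
$$\min\{F_b(\theta),G_b(\theta)\}\le\tfrac12\tilde I_n(b)\le\max\{F_b(\theta),G_b(\theta)\}.$$
As $\Phi_b(1)=\Psi_b(1)=I_n(b)/2$, the assertion about $\tilde I_n$ follows from (13) at $z=1$.

We turn to $\hat\theta$. For fixed $b$, the ergodic theorem and Scheffé's lemma give $\|\hat\pi_b-h_b*\pi\|_1\to0$ a.s. Letting $b\to0$ shows that $I_n^*\to0$. By the treatment of extreme bandwidths and (4), $\min_{\mathcal B_n}I_n\le I_n^*+C/n$. Theorem 2 and (5) give
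$$\zeta_n:=R_n(I_n^*)/I_n^*\to0 .$$
The assertion already proved gives $|\tilde I_n(b)/I_n(b)-1|\le C\zeta_n$ on $\mathcal B_n$. Hence
$$I_n(\hat b)\le(1+C\zeta_n)I_n^* . \tag{14}$$

Let η be the least multiple of $1/n$ exceeding $17C_2R_n(I_n^*)$, so that $\eta=O(R_n(I_n^*))=o(I_n^*)$. For $b=\hat b$, $z=1\pm\eta$ and large $n$, both $\Phi_b(z)$ and $\Psi_b(z)$ are at most
$$I_n(\hat b)/2+2\eta\le2I_n^*\le1/2 .$$
Because $\hat\pi_b$ and π both integrate to 1, we have $z\Psi_b(z)=\Phi_b(z)+z-1$. Thus
$$\Psi_b(z)-\Phi_b(z)=\frac{z-1}z\,\big(1-\Phi_b(z)\big).$$
This has the sign of $z-1$ and modulus at least $\eta/4$. The two errors in (13) total at most $4C_2R_n(I_n^*)<\eta/4$. So the continuous nondecreasing function $G_{\hat b}-F_{\hat b}$ is negative at $(1-\eta)\theta$ and positive at $(1+\eta)\theta$. It has a root, and all its roots lie between these two points. □

**Proof of Theorem 4 and Corollary 5:** As in Yu (1994), the triangle inequality gives
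$$|\hat I_n(A,b)-I_n(A,b)|\le|\hat\theta/\theta-1|\quad\text{for all }A\text{ and }b.$$
By Theorem 3, the expression in (a) is at most $C\zeta_n$. By Theorem 2, $\zeta_n=O(R_n(\delta_n)/\delta_n)$ a.s. Parts (a) and (b) now follow from (5). Part (c) follows from $|\hat\theta/\theta-1|\le CR_n(2)=o(\delta_n)$ and the first claim of Theorem 2. The corollary follows from (a), (b) and (14). □

**Proof of Theorem 6:** We put a prior on the targets (1) and apply Le Cam's two-point argument at a sequence of times $n_j$.

*Step 1: parameters.* Fix a small constant $\eta\in(0,1)$. For $n=n_j$, write $\delta=\delta_n$ and $\Delta=\eta\delta n^{-\kappa}$, and set
$$\begin{array}{llll}
s_j=n^{1/(1+a)}, & m_j=\Delta, & p_j^0=0 & \text{if }a\le1,\\[2pt]
s_j=\delta^{-1/a}, & m_j=\Delta/n^3, & p_j^0=m_j\lceil\delta/m_j\rceil & \text{if }a>1.
\end{array}$$
Let $p_j^1=p_j^0+\Delta$ and $M_j^e=p_j^e/m_j$ for $e=0,1$. In both cases the definition of κ gives
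$$(1+n/s_j)\,\Delta^2/p_j^1\le2\eta. \tag{15}$$
Starting from $n_0=1$, choose $n_j$ increasing so fast that
$$p_j^1\le4^{-j}n_{j-1}^{-2},\qquad j+\sum_{1\le i<j}(s_i+M_i^1)\le\log n_j,$$
and, if $a<\infty$, so that the $s_j$ at least double at each step.

Choose sets $\Lambda_j\subset Z^d$ of $nM_j^1(Q_n+n)$ sites. Their unit cubes are placed at distance at least $r_j$ from one another, from $[0,1]^d$ and from the cubes of all earlier $\Lambda_i$. Here $r_j\ge1$ is so large that $\int_{|x|\ge r_j}h_{b_n}\le n^{-2}$.

Under the prior, the $e_j$ are independent fair bits, $M_j=M_j^{e_j}$, and the $z_{jr}$ are independent and uniform on $\Lambda_j$. For $a<\infty$ we have $p_j\le3s_j^{-a}$, so (2) gives
$$\beta(k)\le6\sum_js_j^{-a}e^{-k/s_j}=O(k^{-a}).$$
For $a=\infty$ the draws are independent. Thus every sampler in the family satisfies PE(a).

Now fix a large $j$ and the bits and sites of all other levels. Superscripts 0 and 1 refer to the two values of $e_j$. Write $b=b_n$, so that $b^2=(nb^d)^{-1/2}=\delta$. The estimates below are uniform in the fixed parameters.

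*Step 2: the two cases cannot be distinguished.* Consider the sequence of depths and levels up to time $n$. Its transition probabilities differ between the two cases only at the initial draw and at steps with $D\ge j$. At such a step only the relative weight of level $j$ changes, and the chi-square divergence is at most $C\Delta^2/p_j^1$. By the chain rule and (15), the Kullback–Leibler divergence of case 0 from case 1 is at most $C\eta$. For small η, Pinsker's inequality lets us couple the level sequences to agree with probability at least $0.95$. With probability $1-O(1/n)$, no level above $j$ is visited.

Suppose that the level sequences agree. If $a\le1$, level $j$ is not visited. If $a>1$, then $M_j^e\ge n^3$, so with probability $1-O(1/n)$ the visits to level $j$ use distinct indices $r$ in (1). Given this, in both cases the visited sites are independent and uniform on $\Lambda_j$. The remaining sites are uniform and independent of the run. We may therefore couple the two runs to be identical.

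Run the estimator, with common randomization, on the function obtained from $g$ by deleting the unvisited terms of level $j$. This function is the same in both cases, and the cubes inspected are independent of the deleted sites. By the choice of $|\Lambda_j|$, with probability $1-O(1/n)$ the visited sites are distinct and no deleted site belongs to a visited or inspected cube.

It follows that, with probability at least $0.95-o(1)$, all of the following hold:

- the two runs coincide, and so do the two values of $S_n$;
- no level above $j$ is visited;
- each visited cube of level $j$ carries exactly one term of (1).

*Step 3: the error in case 0 is small.* Let $N_i$ be the number of visits to level $i$. In case 0, (2) gives
$$\mathrm{Var}(N_i/n)\le\frac2n\sum_{k<n}\beta(k)\le\frac{C(\log n+p_j^0s_j)}n=O(\delta^2n^{-c}). \tag{16}$$
Here we used that $p_j^0s_j/n$ is zero for $a\le1$ and is at most $2\delta^2n^{-2\kappa}$ for $a>1$.

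Let $\phi_i$ be the normalized density of a nonempty level $i<j$, with $p_0=M_0=1$. Its smoothing bias satisfies $\|h_b*\phi_i-\phi_i\|_1\le Cb^2$. The states are independent given the levels. So the expected L¹ norm of the contribution of level $i$ to $\hat\pi_b$, centred given the levels, is at most
$$\frac{E\sqrt{N_i}}n\int\sqrt{h_b^2*\phi_i}\le\sqrt{\frac{p_iM_i}n}\int\sqrt{h_b^2*\phi}\le C\delta\sqrt{p_iM_i}.$$
The last step is the Cauchy–Schwarz inequality with weight $(1+|x|)^{d+1}$. It applies because $K(r)\le Cr^{-d}$, so that $\int|x|^{d+1}K^2(|x|)dx<\infty$.

The levels $i\ge j$ contribute $O(\delta)$ to the expected error. By (16), the errors in the frequencies of the $j\le\log n$ earlier levels contribute $o(\delta)$. Hence, with probability at least $0.98$,
$$I_n^0\le CH\delta,\qquad H=1+\sum_{1\le i<j}\sqrt{p_i^1M_i^1}. \tag{17}$$
We have $H\le2$ if $a\le1$, and $H\le\log n$ if $a>1$.

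*Step 4: the two errors differ.* Taylor's formula gives $h_b*\phi=\phi+\delta(c_K\nabla^2\phi+o(1))$ uniformly, with $c_K>0$. By (16), $N_0/n=\theta^0+o_p(\delta)$. Given the levels, the contribution of level 0 to $\hat\pi_b(x)$ has mean $(N_0/n)(h_b*\phi)(x)$ and variance at most $K(0)\delta^2(h_b*\phi)(x)$.

On a sufficiently small fixed ball $V$ about $x_0$, Chebyshev's inequality therefore gives
$$P\big(\hat\pi_b(x)<\pi^0(x)\big)\le C\sup_V\phi+o(1)\le0.01 .$$
Since $\int_V\phi>0$, Markov's inequality shows that, with probability at least $0.98$,
$$\int_{V\cap\{\hat\pi_b\ge\pi^0\}}\pi^0\ge c. \tag{18}$$

Assume (17), (18) and the event of Step 2. For large $j$ these hold together with probability greater than $1/2$. Recall that $I_n^e=2\int(\hat\pi_b-\pi^e)_+$, and let $O$ be the union of the cubes of $\Lambda_j$. Off $O$ we have $\pi^0-\pi^1=\theta^1\Delta\pi^0\ge\Delta\pi^0/2$. By (18),
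$$\int_{O^c}\big[(\hat\pi_b-\pi^1)_+-(\hat\pi_b-\pi^0)_+\big]\ge c\Delta .$$
The corresponding integral over $O$ is at least $-\int_O\min(\hat\pi_b,\pi^1)$. The visited cubes in $O$ have $\pi^1$-mass at most $\Delta n^{-2}$. The unvisited ones have $\hat\pi_b$-mass at most $n^{-2}=o(\Delta)$. Thus $I_n^1-I_n^0\ge c\Delta$, and (17) gives
$$I_n^1/I_n^0\ge1+c_1\epsilon_n$$
for a constant $c_1\in(0,1)$. No single number $S_n$ has relative error below $c_1\epsilon_n/4$ for both $I_n^0$ and $I_n^1$.

*Step 5: a single target.* Averaging over the prior, the probability that the relative error at time $n_j$ is at least $c_1\epsilon_{n_j}/4$ is at least $1/4$ for all large $j$. By Fatou's lemma for bounded sequences, the prior mean of the upper limit of the conditional error probabilities is at least $1/4$. Some fixed choice of all the bits and sites therefore has the stated property. □
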